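# Exact error certificates for ReLU approximations of controllers for polytopic systems: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider rectified linear unit (ReLU) networks that approximate a vertex-based or selection-based controller of a polytopic linear system on a polytopic invariant set. Fabiani and Goulart proved, under nondegeneracy assumptions, that the selection-based controller is continuous and piecewise-affine, and that the worst-case approximation error and its Lipschitz constant, in the 1- or ∞-norm, are optimal values of mixed-integer linear programs. We derive these results from one elementary lemma on the vertices of a complementarity system. The Lipschitz constant is obtained exactly as a finite difference with an explicit, data-dependent step, so no Jacobian has to be encoded. We assume that the selection problem is strictly convex and feasible on the invariant set, but need neither a constraint qualification nor general position of the network.

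## 1 Introduction

A polyhedral control Lyapunov function yields several stabilizing controllers for a linear system with polytopic uncertainty. Evaluating them requires either a lookup table or online optimization, which makes a ReLU network an attractive substitute. The substitution can be certified once the approximation error is known to be small on the whole operating region.

### 1.1 The existing certificates and their proofs

Fabiani and Goulart [1] support such a certificate with three theorems:

1. The selection-based controller is continuous and piecewise-affine (PWA).
2. Its value and its Lipschitz constant can be computed by a mixed-integer linear program (MILP).
3. So can the worst-case value and the Lipschitz constant of the approximation error, for selection-based and vertex-based controllers alike.

Their proof attaches a parametric quadratic program (QP) to each facet of the invariant set. It softens each QP with an exact penalty and picks the relevant one by logical constraints. The local gain is then recovered from one perturbed copy of the optimality conditions per state coordinate. This is combined with an encoding of the network Jacobian [3] and a MILP for matrix norms [2]. The argument assumes the linear independence constraint qualification (LICQ) and a network in general position.

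### 1.2 Proposed approach and related work

We make two changes. First, the value of the Lyapunov function becomes one more unknown, so that a single complementarity system describes the controller on the entire set. Second, we compare function values at two points instead of computing gains. All three theorems then follow by looking at the vertices of the resulting systems.

The closest work besides [1,2] is that of Schwan, Jones and Kuhn [4]. They compose mixed-integer descriptions of networks, QPs and norms to compute worst-case errors. Our Lemma 1 follows their scheme, and the worst-case error in Theorem 3(i) can also be assembled from their results.

Several other ingredients are known. Deducing regularity from a graph made of finitely many polyhedra goes back to Robinson [5]; see also [6, Ch. 2]. The relations among complementarity, PWA and mixed-integer models are studied in [7]. The big-M encoding of complementarity is from [8], and Buchheim [9] obtains valid constants for it from determinant bounds.

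For Lipschitz constants, the exact methods we know of work with local gains, either in a MILP [1–3] or by branch and bound over affine regions [10]. Two copies of a network are used in [11,12] to bound its output variation for a prescribed input distance. We borrow that encoding and show that, for an explicit distance, it returns the Lipschitz constant exactly. We have not seen this step in earlier work.

### 1.3 Summary of contributions

In the setting of §2, and for the 1- and ∞-norms:

1. We prove all three theorems of [1], using only the optimality conditions of a convex QP and basic facts about vertices of polyhedra.
2. We remove the LICQ and general position assumptions. The former, as stated in [1], fails at the origin for every instance (§6.2).
3. We give explicit constants for the MILPs, of polynomial encoding length when the data are rational.

### Notation

We write $\mathbb B=\{0,1\}$, $\mathbf 1$ for a vector of ones, and $\mathrm{col}(\cdot)$ for vertical stacking. A C-polytope is a polytope with the origin in its interior. The condition $0\le a\perp b\ge0$ means $a\ge0$, $b\ge0$ and $a_ib_i=0$ for all $i$. Throughout, $\alpha\in\{1,\infty\}$ and

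$$
\mathcal L_\alpha(f,\mathcal S)=\sup_{x\ne y\in\mathcal S}\frac{\|f(x)-f(y)\|_\alpha}{\|x-y\|_\alpha}.
$$

## 2 Controllers for polytopic systems and their approximation

Consider the system

$$
x^+=A(w)x+B(w)u,\qquad (A(w),B(w))=\sum_{i=1}^M w_i(A_i,B_i),\tag{1}
$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $w$ in the unit simplex $\mathcal W$. The input set is $\mathcal U=\{v\mid Dv\le c\}$, with $D\in\mathbb R^{\ell\times m}$. We are given a C-polytope $\mathcal S=\{x\mid Fx\le\mathbf 1\}$, with $F\in\mathbb R^{p\times n}$, and its gauge $\Psi(x)=\max_j F_{j,:}x$. For a given $\lambda\in(0,1)$, the design goal for a controller $\Phi$ is

$$
\Psi(A(w)x+B(w)\Phi(x))\le\lambda\Psi(x)\quad\text{for all }x\in\mathcal S,\ w\in\mathcal W.\tag{2}
$$

### 2.1 Vertex-based laws

Assign an input $u_\nu$ to each vertex $x_\nu$ of $\mathcal S$. Triangulate $\mathcal S$ into simplices $\mathcal T^{(h)}$, each spanned by the origin and $n$ vertices. Let the columns of $X^{(h)}$ and $U^{(h)}$ be those vertices and their inputs. The first law is

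$$
\Phi(x)=U^{(h)}(X^{(h)})^{-1}x,\qquad x\in\mathcal T^{(h)}.\tag{3}
$$

The second law is

$$
\Phi(x)=\sum_\nu\gamma^\star_\nu u_\nu,\qquad
\gamma^\star=\operatorname*{argmin}_{\gamma\ge0}\Big\{\tfrac12\|\gamma\|_2^2\ \Big|\ \sum_\nu\gamma_\nu x_\nu=x,\ \mathbf 1^\top\gamma=1\Big\}.\tag{4}
$$

### 2.2 Selection-based law

Given $H\succ0$ and $P\in\mathbb R^{n\times m}$, set

$$
\Phi(x)=\operatorname*{argmin}_{v\in\mathcal U}\Big\{\tfrac12v^\top Hv+x^\top Pv\ \Big|\ \Psi(A_ix+B_iv)\le\lambda\Psi(x),\ i=1,\dots,M\Big\}.\tag{5}
$$

**Standing Assumption.** Problem (5) is feasible for every $x\in\mathcal S$.

This is the control Lyapunov property of $\Psi$, which [1] also assumes. Since $H\succ0$, the minimizer exists and is unique.

### 2.3 The approximating network

The surrogate is a ReLU network with arbitrary weights:

$$
x^0=x,\qquad x^{j+1}=\max(W^jx^j+\beta^j,0)\quad(0\le j<J),\qquad \Phi_{\rm NN}(x)=W^Jx^J+\beta^J.\tag{6}
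$$

We write $e=\Phi_{\rm NN}-\Phi$ and $\bar e_\alpha=\max_{x\in\mathcal S}\|e(x)\|_\alpha$.

## 3 Technical preliminaries

We use two textbook facts.

**(F1)** [13, §28] For $H\succ0$, a point $v$ minimizes $\frac12v^\top Hv+q^\top v$ subject to $Cv\le d$ if and only if some $\mu$ satisfies $Hv+q+C^\top\mu=0$ and $0\le\mu\perp d-Cv\ge0$. No constraint qualification is needed, because the constraints are linear.

**(F2)** [14, Chs. 8 and 10] A polyhedron $\{z\ge0\mid Ez=g\}$ has finitely many vertices. Each of its points is a convex combination of vertices plus a recession direction. By Cramer's rule, each nonzero coordinate of a vertex is, up to sign, a quotient of two minors of $[E\ g]$.

### 3.1 Controllers and networks solve complementarity systems

**Definition 1.** A *complementarity system* is a finite list of linear equations, linear inequalities and *pairs* $0\le a\perp b\ge0$, where $a,b$ are scalar affine functions of the unknowns. A mapping $f$ with domain $\mathcal D$ is *representable* if its graph $\{(x,f(x))\mid x\in\mathcal D\}$ is a coordinate projection of the solution set of such a system.

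**Lemma 1.** *Affine mappings are representable, and representability is preserved by composition, stacking and restriction to a polyhedron. The mappings $\Psi$, $\|\cdot\|_\alpha$, $\Phi_{\rm NN}$, each law $\Phi$ in (3)–(5), and the error $e$ are representable, the last two on $\mathcal S$.*

*Proof.* For the first sentence, write the systems side by side and identify their shared variables. Next,

$$
y=\max(a,b)\iff 0\le y-a\perp y-b\ge0 .
$$

This covers $\Psi$, both norms and $\Phi_{\rm NN}$, since all are built from affine mappings and maxima.

For (5), define

$$
C=\mathrm{col}(D,FB_1,\dots,FB_M),\qquad d(x,t)=\mathrm{col}(c,\ \lambda t\mathbf 1-FA_1x,\ \dots,\ \lambda t\mathbf 1-FA_Mx).
$$

The constraints read $Cv\le d(x,\Psi(x))$, and $d$ is affine in $(x,t)$. By (F1), the graph of $\Phi$ consists of the points $(x,u)$ for which some $(t,\mu)$ satisfies

$$
Fx\le\mathbf 1,\qquad t=\Psi(x),\qquad Hu+P^\top x+C^\top\mu=0,\qquad 0\le\mu\perp d(x,t)-Cu\ge0.\tag{7}
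$$

Since $\Psi$ is representable, so is $\Phi$. Law (4) is a QP followed by a linear mapping, so (F1) covers it too, once each equation is written as two inequalities.

For (3), take $(x,u)=\sum_\nu\gamma_\nu(x_\nu,u_\nu)$ with

$$
\gamma\ge0,\qquad \mathbf 1^\top\gamma\le1,\qquad \mathbf 1^\top\theta=1,\qquad 0\le\theta_h\perp\sum_{\nu:\,x_\nu\notin\mathcal T^{(h)}}\gamma_\nu\ge0\quad\text{for all }h.
$$

A suitable $\theta$ exists exactly when $\gamma$ is supported on the vertices of one simplex, and this gives (3). Finally, $e$ is a difference of representable mappings. ∎

### 3.2 The vertices determine the graph

Let $f$ be representable. Introduce a variable for each side of each pair, add slack variables, and split free variables into differences of nonnegative ones. The graph of $f$ then equals $\pi(\Gamma)$, where $\pi$ is linear and

$$
\Gamma=\{z\in\mathcal Z\mid z_iz_j=0\ \text{ for all }(i,j)\in\Pi\},\qquad \mathcal Z=\{z\ge0\mid Ez=g\}.\tag{8}
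$$

For $\sigma\in\mathbb B^\Pi$, let $\mathcal Z_\sigma$ be the face of $\mathcal Z$ on which $z_i=0$ if $\sigma_{ij}=0$ and $z_j=0$ if $\sigma_{ij}=1$. Then $\Gamma=\bigcup_\sigma\mathcal Z_\sigma$, and every vertex of $\mathcal Z_\sigma$ is a vertex of $\mathcal Z$.

Fix a constant $K\ge1$ such that

> every nonzero coordinate of every vertex of $\mathcal Z$ lies in $[1/K,\,K]$.

By (F2), the ratio of the largest to the smallest absolute value of a nonzero minor of $[E\ g]$ will do. For rational data, scale $[E\ g]$ to an integer matrix with $\kappa$ rows and entries of absolute value at most $\Delta$. Its nonzero minors have absolute value between $1$ and $\kappa!\,\Delta^\kappa$. We may therefore take $K=(\kappa\Delta)^\kappa$, which has polynomial encoding length.

**Lemma 2.** *Let $f$ be representable on a bounded domain. Then:*

*(a) the graph of $f$ is the union of the polytopes $\mathcal G_\sigma=\pi(\operatorname{conv}\operatorname{vert}\mathcal Z_\sigma)$;*

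*(b) the graph of $f$ is the set of all $\pi(z)$ such that, for some $\sigma\in\mathbb B^\Pi$,*

$$
Ez=g,\qquad 0\le z\le K\mathbf 1,\qquad z_i\le K\sigma_{ij},\quad z_j\le K(1-\sigma_{ij})\quad\text{for all }(i,j)\in\Pi.\tag{9}
$$

*Proof.* Both sets lie in $\pi(\Gamma)$, which is the graph. Conversely, let $z\in\mathcal Z_\sigma$. By (F2), $z=\bar z+\eta$, where $\bar z\in\operatorname{conv}\operatorname{vert}\mathcal Z_\sigma$ and $\eta$ is a recession direction of $\mathcal Z_\sigma$.

The points $\pi(\bar z)+t\,\pi(\eta)$, $t\ge0$, all lie in the graph. Their input component is constant because the domain is bounded. Their output component is then constant because $f$ is single-valued. Hence $\pi(z)=\pi(\bar z)\in\mathcal G_\sigma$. Moreover $\bar z\le K\mathbf 1$, so $(\bar z,\sigma)$ satisfies (9). ∎

The multipliers in (7) may be nonunique or unbounded. Lemma 2 shows that a bounded choice always exists.

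## 4 Geometry and Lipschitz constants of the controllers

A mapping is *PWA* on $\mathcal S$ if $\mathcal S$ is a finite union of polytopes with disjoint interiors, on each of which the mapping is affine.

**Theorem 1.** *Every representable mapping $f$ on $\mathcal S$ is continuous and PWA. In particular, this holds for the selection-based law (5).*

*Proof.* By Lemma 2(a), the projections $\mathcal S_\sigma$ of the polytopes $\mathcal G_\sigma$ onto the state space cover $\mathcal S$. The graph of $f$ over $\mathcal S_\sigma$ is the convex set $\mathcal G_\sigma$, so $f$ preserves convex combinations on $\mathcal S_\sigma$ and is affine there. A mapping that is continuous on each set of a finite closed cover is continuous.

To obtain disjoint interiors, cut the interior of $\mathcal S$ along all the hyperplanes used to describe the $\mathcal S_\sigma$. Each resulting open cell meets some $\mathcal S_\sigma$ and crosses none of its hyperplanes, so it lies in that $\mathcal S_\sigma$. The closures of the cells form the required partition. ∎

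For the Lipschitz constant, define on $\mathcal S\times\mathcal S$ the mapping

$$
\hat f(x,y)=(r,s),\qquad r=\|x-y\|_\alpha,\qquad s=\|f(x)-f(y)\|_\alpha .
$$

If $f$ is representable, then so is $\hat f$, by Lemma 1. Since $r\ge0$, it need not be split, and we keep it as a coordinate of $z$ in (8).

**Theorem 2.** *Let $\alpha\in\{1,\infty\}$ and let $f$ be representable on $\mathcal S$, for instance any of the laws (3)–(5).*

*(i) For every $x\in\mathcal S$, the value $f(x)$ can be computed by a MILP.*

*(ii) Build (9) for $\hat f$, and let $K$ be its constant. For every $\delta\in(0,1/K]$, the Lipschitz constant of $f$ is the optimal value of a MILP:*

$$
\mathcal L_\alpha(f,\mathcal S)=\max\{\,s/\delta\ \mid\ (z,\sigma)\text{ satisfies (9)},\ \ (x,y,r,s)=\pi(z),\ \ r\le\delta\,\}.\tag{10}
$$

*Proof.* (i) Fix the input $x$ in the system (9) for $f$. By Lemma 2(b), the system is feasible and every solution has output $f(x)$.

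(ii) Let $(x_k,y_k,r_k,s_k)$ be the images under $\pi$ of the finitely many vertices of $\mathcal Z$ that lie in $\Gamma$. These points belong to the graph of $\hat f$. By Lemma 2(a), every point of that graph is a convex combination of them. In particular, some $r_k$ is positive, and we can set

$$
L=\max\{s_k/r_k\mid r_k>0\}.
$$

If $r_k=0$, then $x_k=y_k$ and so $s_k=0$. Thus $s_k\le Lr_k$ for every $k$, and taking convex combinations gives $s\le Lr$ on the whole graph. Equality holds at an index $k$ attaining $L$. Hence $L=\mathcal L_\alpha(f,\mathcal S)$. By Lemma 2(b), the maximum in (10) is at most $L$.

For that index, $r_k$ is a nonzero coordinate of a vertex, so $r_k\ge1/K\ge\delta$. Let $y$ be the point of the segment $[x_k,y_k]\subseteq\mathcal S$ at distance $\delta$ from $x_k$. Then

$$
\|f(x_k)-f(y)\|_\alpha\ \ge\ s_k-\|f(y)-f(y_k)\|_\alpha\ \ge\ Lr_k-L(r_k-\delta)\ =\ L\delta .
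$$

By Lemma 2(b), the pair $(x_k,y)$ gives a feasible point of (10) with value at least $L$. ∎

## 5 Certifying a ReLU approximation

The error is itself representable, so it needs no separate analysis.

**Theorem 3.** *Let $\alpha\in\{1,\infty\}$, let $\Phi$ be any of the laws (3)–(5), and let $\Phi_{\rm NN}$ be any network (6). Then:*

*(i) $\bar e_\alpha$ is the optimal value of a MILP;*

*(ii) $\mathcal L_\alpha(e,\mathcal S)$ is the optimal value of a MILP.*

*Proof.* By Lemma 1, both $e$ and $x\mapsto\|e(x)\|_\alpha$ are representable on $\mathcal S$. For (i), build (9) for the latter mapping and maximize its output. For (ii), apply Theorem 2(ii) with $f=e$. ∎

For completeness, we include the stability certificate of [1] that uses $\bar e_\alpha$. Let $\tau=\max_i\max_{\|v\|_\alpha\le1}\Psi(B_iv)$, which is the largest dual norm of a row of the matrices $FB_i$.

**Corollary 1.** *Suppose that $\Phi$ satisfies (2), as (5) always does. Let $b\in(0,1)$ and $\rho\in(\lambda,1)$, and suppose that $\tau\bar e_\alpha\le(\rho-\lambda)b$. Then every trajectory of (1) with $u=\Phi_{\rm NN}(x)$ and $x(0)\in\mathcal S$ satisfies $\Psi(x(k))\le\max\{\rho^k,b\}$ for all $k\ge0$. It therefore stays in $\mathcal S$ and is ultimately bounded in $b\mathcal S$.*

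*Proof.* For $x\in\mathcal S$, sublinearity of $\Psi$ gives

$$
\Psi(x^+)\le\lambda\Psi(x)+\tau\bar e_\alpha\le\rho\max\{\Psi(x),b\}.
$$

The claim follows by induction on $k$. ∎

The factor $b$ in the hypothesis is used in the proof in [1], although it is absent from the threshold displayed there. The corollary concerns the state only and does not assert that $\Phi_{\rm NN}(x)\in\mathcal U$.

## 6 Problem size, degeneracy and discussion

### 6.1 On the number of binary variables

System (9) has one binary variable per pair. For the selection-based law there are $p-1$ pairs for $\Psi$ and $\ell+pM$ pairs for the QP. The encoding of the same law in [1] uses at least $3p(\ell+pM)$ binary variables, so the dependence on the number of facets drops from quadratic to linear.

The network adds one binary variable per hidden neuron. Problem (10) uses two copies of these variables, and fewer than $2(n+m)$ more for the norms.

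### 6.2 On the constraint qualification

The standing LICQ assumption of [1] is imposed at every state of $\mathcal S$. At $x=0$, the contraction constraints in (5) read $FB_iv\le0$. Since $\mathcal S$ is bounded, they force $B_iv=0$, so all $pM$ of them are active at every feasible $v$.

The $p\ge n+1$ rows of $FB_1$ have rank at most $n$ and are therefore dependent. Thus LICQ always fails at the origin. Theorems 1–3 show that the conclusions of [1] hold regardless.

### 6.3 On the choice of the step

The step in (10) has to depend on the data. On $[-1,1]$, consider the network

$$
f_a(x)=\max(x+a,0)-\max(x,0),\qquad a\in[0,1].
$$

Its Lipschitz constant is $1$ for $a>0$ and $0$ for $a=0$. A maximization MILP of fixed size, with uniformly bounded variables and coefficients continuous in $a$, has an upper semicontinuous optimal value. No such formulation can be exact for all $a$.

The explicit $K$ is meant for exact arithmetic and is very conservative, but a larger step can be tried and then verified. For any $\delta>0$, the right-hand side $L_\delta$ of (10) is at most $\mathcal L_\alpha(f,\mathcal S)$. It is exact if and only if the maximum of $s-L_\delta r$ subject to (9) is zero, which is Dinkelbach's optimality test [15]. By Theorem 2, halving $\delta$ until the test succeeds terminates with the exact constant. We make no claim about running times.

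## 7 Conclusion

The controllers (3)–(5), the ReLU network and their difference are all described by complementarity systems, whose graphs over a bounded domain are determined by vertices. Finiteness of the vertex set gives the PWA structure. An upper bound on vertex coordinates gives the mixed-integer encoding, and a lower bound on the nonzero ones gives an exact finite-difference step. Together these recover the three theorems of [1] without nondegeneracy assumptions. Finding constants tight enough for floating-point solvers is left for future work.
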